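# Coactive Learning under Arbitrary Reversible Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

In coactive learning, a system improves by watching how users edit its output. Raman et al. (2013) found that biased edits destabilize learning and that perturbing the output helps, but their regret bound keeps a slack term that need not vanish. We determine what perturbation can achieve when only the *excess* probability of an edit over its reverse is informative. The rest of the user's behavior may be adversarial. We give a filter that perturbs by a single edit and turns such feedback into informative feedback for any coactive learner. With $T$ rounds, $N$ features, at most $D$ edits per object and informativeness $\alpha$, the minimax average regret is, up to logarithmic factors,

$$\min\{1,\ n^{-1/3},\ N^{1/4}n^{-1/2}\},\qquad n=\alpha^2T/D.$$

We also determine how the quality of the learned predictions depends on the perturbation rate. Learners that only present maximizers of a linear score can fail completely, however they choose their weights.

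## 1. Introduction

Search engines, recommenders and writing assistants are constantly corrected by their users. Coactive learning (Shivaswamy & Joachims, 2012) treats these corrections as training data. Its guarantees are meaningful when a correction is, on average, an improvement.

This condition fails just when learning succeeds. An optimal object cannot be improved, so a user who keeps editing it can only push the learner away. Raman et al. (2013) observed oscillation in a live search engine, traced it to this effect, and suppressed it by randomly swapping adjacent results. Their regret bound depends on the slack that remains after perturbation and on the affirmativeness of the feedback. It leaves open which biases perturbation can remove, how to perturb objects other than rankings, and how much perturbation is necessary.

We answer these questions for every *reversible* bias, meaning one that makes an edit and its reverse equally likely. The bias may be unknown, may account for most of the edits, and may change with the object and the round.

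- No choice of weight vectors overcomes such a bias. The object itself must be perturbed (Proposition 1).
- One random edit suffices. Combined with a filter, it supplies any coactive learner with informative feedback, at a cost independent of the number of objects (Theorems 3 and 4).
- The resulting regret is optimal up to logarithms, jointly in the horizon, dimension, number of edits, informativeness and perturbation rate (Theorem 5). In high dimension the optimal average regret is of order $T^{-1/3}$, so the familiar $T^{-1/2}$ rate cannot be recovered.

These results concern information. The general filter takes time exponential in the dimension. Section 7 gives an efficient update for a special case that includes the motivating example of Raman et al.

## 2. Related Work

The closest work is Raman et al. (2013). The idea of showing both orders of a pair to cancel bias is due to Radlinski & Joachims (2006). Related randomization gives regret bounds for ranking a fixed collection of items under stationary click models (Lattimore et al., 2018; C. Li et al., 2019). We allow arbitrary objects, changing contexts and changing users.

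Goetschalckx et al. (2014) study coactive learning from local improvements. When the user returns an optimal object, the problem is known as contextual recommendation or online inverse optimization (Gollapudi et al., 2021), and total regret $O(\sqrt N)$ is attainable (Gupta et al., 2026). Sakaue (2026) allows suboptimal feedback and pays for its cumulative suboptimality. These algorithms present maximizers of linear scores, so Proposition 1 applies to them. We use Sakaue's algorithm as one possible base learner.

Misra et al. (2025) also compare an edit with its reverse. They assume an exact formula for the ratio of the two probabilities, and a positive probability of editing any object directly into the optimum. We assume neither.

With two objects, our model is related to online classification with Massart noise (Ben-David et al., 2009; Diakonikolas et al., 2024) and to apple tasting (Helmbold et al., 2000). The filter borrows three known tools: sequential covers (Ben-David et al., 2009; Rakhlin et al., 2015), experts that may abstain (Freund et al., 1997), and decisions chosen so that a pool of bettors cannot profit (Vovk et al., 2005).

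## 3. Coactive Learning with Reversible Bias

Each context $\mathbf x$ comes with a finite set of objects and a known undirected *edit graph* on them, of degree at most $D$. Utility is $U(\mathbf x,\mathbf y)=\mathbf w_*^\top\phi(\mathbf x,\mathbf y)$ for an unknown $\mathbf w_*\in\mathbb R^N$. We normalize so that $\|\mathbf w_*\|\le1$ and $\|\phi\|\le1/2$. Utility differences are then at most 1.

There are $T\ge2$ rounds. In round $t$, an adversary who knows the past chooses $\mathbf x_t$ and a hidden kernel $P_t$. The learner sees $\mathbf x_t$, computes a prediction $\hat{\mathbf y}_t$, and presents an object $\mathbf y_t$. It observes $\bar{\mathbf y}_t\sim P_t(\cdot\mid\mathbf y_t)$, which is $\mathbf y_t$ or one of its neighbors.

Let $\rho_t(\mathbf y)=\max_{\mathbf y'}U(\mathbf x_t,\mathbf y')-U(\mathbf x_t,\mathbf y)$. The average regrets of the presented objects and of the predictions are

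$$REG_T=\frac1T\sum_t\rho_t(\mathbf y_t),\qquad \widehat{REG}_T=\frac1T\sum_t\rho_t(\hat{\mathbf y}_t).$$

For neighbors $\mathbf y,\mathbf z$, define the *net flow* and the utility change by

$$F_t(\mathbf y,\mathbf z)=P_t(\mathbf z\mid\mathbf y)-P_t(\mathbf y\mid\mathbf z),\qquad \Delta_t(\mathbf y,\mathbf z)=U(\mathbf x_t,\mathbf z)-U(\mathbf x_t,\mathbf y).$$

Write $a_\pm=\max\{\pm a,0\}$. The user is **net $\alpha$-informative** if, in every round and at every object $\mathbf y$,

$$F_t\Delta_t\ge0\ \text{ for every neighbor }\mathbf z,\qquad\sum_{\mathbf z}(F_t)_+(\Delta_t)_+\ge\alpha\rho_t(\mathbf y).\tag{1}$$

The probability of an edit splits as

$$P_t(\mathbf z\mid\mathbf y)=F_t(\mathbf y,\mathbf z)_++\min\{P_t(\mathbf z\mid\mathbf y),P_t(\mathbf y\mid\mathbf z)\}.$$

Condition (1) says that the first part never worsens an object and is $\alpha$-informative in the usual sense. The second part is the reversible bias, and it is unrestricted.

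To cover all users, we measure violations of (1) at $\mathbf y=\hat{\mathbf y}_t$ by the *net slack*

$$\zeta_t=\sum_{\mathbf z}(F_t\Delta_t)_-+\Big(\alpha\rho_t(\hat{\mathbf y}_t)-\sum_{\mathbf z}(F_t)_+(\Delta_t)_+\Big)_+ .\tag{2}$$

The classical slack $\xi_t$ is positive whenever the user may worsen a presented optimal object. Reversible bias contributes nothing to $\zeta_t$. For general users, neither slack dominates the other.

Throughout, $C$ and $c$ denote positive absolute constants, and

$$n=\alpha^2T/D,\qquad \ell=\ln(2DT+1).$$

## 4. The Problem with Presenting Maximizers

One might hope to cure instability by averaging, second-order updates or random sampling of the weights. None of these is sufficient.

**Proposition 1.** *There are two stationary, net $\frac16$-informative users, with one context, $N=2$ and $D=3$, such that the following holds. Any learner that only presents maximizers of nonzero linear scores has $\mathbf E[REG_T]\ge1/8$ against one of them, for every $T$.*

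In this example, the two users differ only in how they respond to objects that no weight vector would select. Those objects are one edit away from the candidates for the optimum.

## 5. Stabilizing Any Coactive Learner

We leave the learner unchanged and place a filter between it and the user. The filter occasionally presents a neighbor of the prediction, to see whether the user edits it back. It uses this evidence to decide which edits reach the learner.

### 5.1. The Edit Filter

An *advisor* is a deterministic rule that estimates $\Delta_t(\hat{\mathbf y}_t,\mathbf z)$ for every neighbor $\mathbf z$, using the history up to $\mathbf x_t$ and $\hat{\mathbf y}_t$. It is *$\delta$-accurate* on a run if none of its errors exceeds $\delta$. A *$\delta$-panel* is a finite set of advisors that contains a $\delta$-accurate one for every $\mathbf w_*$ and every run. The following covering bound is standard.

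**Lemma 2.** *For $0<\delta\le1$ there is a $\delta$-panel $E$ with $\ln|E|\le\min\{\ell/\delta^2,\ N\ln(3/\delta)\}$.*

Fix such panels $E_j$ at scales $\delta_j=2^{-j}$, for $j=1,\dots,J$. An advisor in $E_j$ *supports* $\mathbf z$ if its estimate exceeds $2\delta_j$. It *opposes* $\mathbf z$ if its estimate is below $-2\delta_j$. Each advisor has one account for each kind of bet.

**Algorithm 1: Edit Filter.**

*Input:* a base learner, a rate $p\in(0,\frac12]$, a floor $\theta\in[0,1]$, and stakes $\beta_1,\dots,\beta_J\in(0,\frac18]$.

Set $\pi=p/D$. For each $e\in E_j$, set $A_e=B_e=1/(2J|E_j|)$. In each round:

1. Get $\hat{\mathbf y}_t$ from the base learner. For each neighbor $\mathbf z$, compute
$$S^+=\sum_j\beta_j\sum_{e\in E_j\text{ supports }\mathbf z}A_e,\qquad S^-=\sum_j\beta_j\sum_{e\in E_j\text{ opposes }\mathbf z}B_e .$$
2. If $S^+>S^-$, *accept* $\mathbf z$ and set $\tau(\mathbf z)=s(\mathbf z)=1$. Otherwise *reject* it and set $\tau(\mathbf z)=\theta$ and $s(\mathbf z)=S^+/S^-$, with $0/0=0$.
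3. Present each neighbor with probability $\pi$. Present $\hat{\mathbf y}_t$ with the remaining probability $\mu_t\ge\frac12$.
4. If $(\mathbf y_t,\bar{\mathbf y}_t)=(\hat{\mathbf y}_t,\mathbf z)$, call this a *forward event* on $\mathbf z$ and set $Z=(1-\tau(\mathbf z))\pi/\mu_t$. If $(\mathbf y_t,\bar{\mathbf y}_t)=(\mathbf z,\hat{\mathbf y}_t)$, call it a *reverse event* on $\mathbf z$ and set $Z=-1$.
5. After either event, multiply $A_e$ by $1+\beta_jZ$ for each supporter $e\in E_j$ of $\mathbf z$. Multiply $B_e$ by $1-s(\mathbf z)\beta_jZ$ for each opponent $e\in E_j$.
6. After a forward event on an accepted $\mathbf z$, give the base learner the feedback $\tilde{\mathbf y}_t=\mathbf z$. In all other cases give it $\tilde{\mathbf y}_t=\hat{\mathbf y}_t$.

Step 2 ensures that total wealth never increases. An accurate advisor would become rich if the filter kept rejecting useful edits or accepting harmful ones, so neither can happen often. The separate scales let small utility changes, which are harder to classify, be charged at their smaller cost.

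### 5.2. Theoretical Analysis

Let $g_t=U(\mathbf x_t,\tilde{\mathbf y}_t)-U(\mathbf x_t,\hat{\mathbf y}_t)$ be the gain of the filtered feedback. Define

$$\mathcal R=\mathbf E\sum_t\rho_t(\hat{\mathbf y}_t),\qquad\mathcal V=\mathbf E\sum_t\zeta_t,\qquad L_j=\ln(2J|E_j|^2),$$

$$\mathcal E=\delta_JT+\sum_{j=1}^J\delta_j\Big(\frac{L_j}{\pi\beta_j}+(4\beta_j-\theta)_+T\Big).$$

**Theorem 3.** *For every base learner, every user and every $\alpha\in(0,1]$ with $\theta\le\alpha/24$, Algorithm 1 satisfies*

$$\mathbf E\sum_t(g_t)_+\ge\frac{\alpha}{24}\mathcal R-\mathcal V-\mathcal E,\qquad\mathbf E\sum_t(g_t)_-\le12\mathcal V+6\mathcal E .$$

Thus the filtered feedback is $\alpha/24$-informative in aggregate, and it contains little harm. The proof uses linearity only to obtain the panels. It applies to any class of utilities with differences at most 1 that has finite panels.

To state the resulting regret, let

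$$\psi(p)=\min\Big\{1,\ \frac1{\sqrt{pn}},\ \frac{\sqrt N}{pn}\Big\}.$$

**Theorem 4.** *For every $\alpha\in(0,1]$ and $p\in(0,\frac12]$, the base learner and the parameters of Algorithm 1 can be chosen so that, for every user,*

$$\mathbf E[\widehat{REG}_T]\le\frac{C\,\mathcal V}{\alpha T}+C\ell^{3/2}\psi(p),\qquad\mathbf E[REG_T]\le\mathbf E[\widehat{REG}_T]+p .$$

The dimension-free rate $1/\sqrt{pn}$ is attained with the original Preference Perceptron, without knowing $\alpha$. The rate $\sqrt N/(pn)$ expresses stability. At any fixed $p$, against a net $\alpha$-informative user, the proof bounds the expected *total* regret of the predictions by $C\ell D\sqrt N/(\alpha^2p)$, which is logarithmic in $T$.

Complete proofs follow the references.

## 6. Can Any Learner Do Better?

The equation $\psi(p)=p$ is solved by

$$p_*=\min\{1,\ n^{-1/3},\ N^{1/4}n^{-1/2}\}.$$

The next theorem applies to all learners, including those that perturb by many edits or adapt their perturbation rate.

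**Theorem 5.** *Let $D\ge2$, $\alpha\le1/72$ and $N\ge C\ell$. Consider instances whose user is net $\alpha$-informative.*

*(a) Every learner has $\mathbf E[REG_T]\ge c\,p_*/\sqrt\ell$ on some instance.*

*(b) Let $p_*\le p\le\frac12$. Suppose that, on every instance, a learner has $\mathbf y_t\neq\hat{\mathbf y}_t$ in at most $pT$ rounds in expectation. Then $\mathbf E[\widehat{REG}_T]\ge c\,\psi(p)/\sqrt\ell$ on some instance.*

Since $\psi(p_*/2)\le2p_*$, Theorems 4 and 5 give the minimax rates.

**Corollary 6.** *Under the conditions of Theorem 5, and up to factors polynomial in $\ell$, the minimax average regret is $p_*$. It is attained by perturbing at rate $p_*/2$. At any rate $p\in[p_*,\frac12]$, the minimax regret of the predictions is $\psi(p)$.*

The lower bound uses two worlds that generate exactly the same observations. In one, perturbation is expensive and useless. In the other, it is the only way to find many small errors. Contexts are chosen adaptively, as the upper bound permits.

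## 7. Application to Ranking

### 7.1. Do Clicks Satisfy the Model?

Consider rankings of $m$ documents with utility $\sum_i\gamma_iu(\mathbf y^{(i)})$, where $\gamma_1>\dots>\gamma_m>0$. Edits swap adjacent documents, so $D=m-1$. To form the feedback, choose an adjacent pair uniformly at random. Swap it if its lower document was clicked and its upper document was not.

Each document has an attraction probability that is a nondecreasing function of $u$. In the *position-based* model, clicks are independent, and position $i$ is clicked with probability $e_i$ times its attraction. In the *cascade* model, the user scans downward and stops at the first click. The model and all its parameters may change in every round.

**Proposition 7.** *In both models, $F_t\Delta_t\ge0$ on every edge. Suppose also that every position is examined with probability at least $\chi_0$, and that documents of different utility differ in attraction by at least $\kappa_0$. Then (1) holds with*

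$$\alpha=\frac{\chi_0\kappa_0\min_i(\gamma_i-\gamma_{i+1})}{(m-1)\sum_i\gamma_i}.$$

### 7.2. When Is a Perceptron Enough?

A user has *fixed odds* $\lambda\in[0,1)$ if the reverse of each improving edit is exactly $\lambda$ times as likely as the edit, and tied neighbors have zero net flow. The user in Section 4.2 of Raman et al. (2013), whose edits exchange a document with the top one, has $\lambda=0.2^2/0.8^2$. For such users, a noise correction in the style of Natarajan et al. (2013) replaces the filter.

**Proposition 8.** *Start from $\mathbf w_1=\mathbf 0$, predict a maximizer of $\mathbf w_t^\top\phi(\mathbf x_t,\cdot)$, and perturb as in Algorithm 1. Let $\mathbf v=\phi(\mathbf x_t,\mathbf z)-\phi(\mathbf x_t,\hat{\mathbf y}_t)$. Add $\mathbf v/\mu_t$ to the weights after a forward event on $\mathbf z$, and subtract $\lambda\mathbf v/\pi$ after a reverse event. Against a net $\alpha$-informative user with fixed odds $\lambda$,*

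$$\mathbf E[\widehat{REG}_T]\le\sqrt{2/(pn)}.$$

## 8. Conclusions

Perturbation by one edit removes every reversible bias from coactive feedback, and we have determined its minimax cost up to logarithms. Two questions remain. We do not know whether the $T^{-1/3}$ rate persists when contexts are fixed in advance. We also have no efficient filter for general users. The hardness of learning halfspaces with Massart noise (Diakonikolas et al., 2022) suggests that one may require further assumptions.

## References

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. In *COLT*, 2009.

Diakonikolas, I., Kane, D., Manurangsi, P., and Ren, L. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. Using and combining predictors that specialize. In *STOC*, 1997.

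Goetschalckx, R., Fern, A., and Tadepalli, P. Coactive learning for locally optimal problem solving. In *AAAI*, 2014.

Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., and Schneider, J. Contextual recommendations and low-regret cutting-plane algorithms. In *NeurIPS*, 2021.

Gupta, A., Guruganesh, G., Lin, H., Mirrokni, V., Paes Leme, R., and Woodruff, D. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

Helmbold, D., Littlestone, N., and Long, P. Apple tasting. *Information and Computation*, 161, 2000.

Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. TopRank: A practical algorithm for online stochastic ranking. In *NeurIPS*, 2018.

Li, C., Kveton, B., Lattimore, T., Markov, I., de Rijke, M., Szepesvári, C., and Zoghi, M. BubbleRank: Safe online learning to re-rank via implicit click feedback. In *UAI*, 2019.

Misra, D., Pacchiano, A., Chi, T.-C., and Gao, G. Principled fine-tuning of LLMs from user-edits: A medley of preference, supervision, and reward. In *NeurIPS*, 2025. arXiv:2601.19055.

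Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. Learning with noisy labels. In *NIPS*, 2013.

Radlinski, F. and Joachims, T. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. In *AAAI*, 2006.

Rakhlin, A., Sridharan, K., and Tewari, A. Online learning via sequential complexities. *JMLR*, 16, 2015.

Raman, K., Joachims, T., Shivaswamy, P., and Schnabel, T. Stable coactive learning via perturbation. In *ICML*, 2013.

Sakaue, S. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

Shivaswamy, P. and Joachims, T. Online structured prediction via coactive learning. In *ICML*, 2012.

Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. In *AISTATS*, 2005.

## Supplementary Material

### A. Proof of Proposition 1

Take six objects whose feature vectors are $1/8$ times

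$$h=(3,1),\quad h'=(1,3),\quad b=(0,2),\quad b'=(2,0),\quad o=(2,-3),\quad o'=(-3,2).$$

Both users make each of the following edits with probability $1/2$:

$$h\to b,\quad b\to h',\quad h'\to b',\quad b'\to h,\quad o\to h,\quad o'\to h'.$$

The first user has $\mathbf w_*=(1,0)$ and also edits $b\to h$ with probability $1/2$. The second has $\mathbf w_*=(0,1)$ and also edits $b'\to h'$ with probability $1/2$.

For the first user, the flow between $h$ and $b$ cancels. Each of the other five edits has net flow $1/2$ and removes at least a third of the regret of its starting object. Hence (1) holds with $\alpha=1/6$. The second user is symmetric.

The points $b,b'$ lie in the interior of the convex hull of the other four, so the learner never presents them. Its observations therefore have the same law under both users. The two regrets of any object sum to at least $2/8$, which proves the claim. ∎

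### B. Proof of Lemma 2

List the vectors $\phi(\mathbf x_t,\mathbf z)-\phi(\mathbf x_t,\hat{\mathbf y}_t)$ in order of appearance as $\mathbf v_1,\mathbf v_2,\dots$. There are at most $DT$ of them, and each has norm at most 1. A $\delta$-net of the unit ball gives a panel of size at most $(3/\delta)^N$.

For the other bound, specify an advisor by a list of at most $\delta^{-2}$ pairs $(i,\sigma)\in[DT]\times\{\pm1\}$. Its estimate at $\mathbf v_i$ is $\mathbf u^\top\mathbf v_i$, where $\mathbf u$ is the sum of $\sigma\delta\mathbf v_{i'}$ over the listed pairs $(i',\sigma)$ with $i'\le i$. There are at most $(2DT+1)^{1/\delta^2}$ such advisors.

To find an accurate one, process the vectors in order. While $|(\mathbf w_*-\mathbf u)^\top\mathbf v_i|>\delta$, append $i$ with the sign of this inner product. Each step lowers $\|\mathbf w_*-\mathbf u\|^2$ by at least $2\delta^2-\delta^2$. This quantity is initially at most 1, so at most $\delta^{-2}$ steps occur. ∎

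### C. Proof of Theorem 3

Let $\mathbf E_t$ condition on the past and on $\mathbf x_t,P_t,\hat{\mathbf y}_t$. For a neighbor $\mathbf z$, abbreviate

$$f=P_t(\mathbf z\mid\hat{\mathbf y}_t),\quad r=P_t(\hat{\mathbf y}_t\mid\mathbf z),\quad F=f-r,\quad\Delta=\Delta_t(\hat{\mathbf y}_t,\mathbf z).$$

Let $a\in\{0,1\}$ indicate that $\mathbf z$ is accepted, and put $\omega_j=(4\beta_j-\theta)_+$. Write $\langle\cdot\rangle=\mathbf E\sum_t\sum_{\mathbf z}(\cdot)$. Then

$$\langle F_+\rangle\le\langle f\rangle\le T,\qquad\langle f\Delta_+\rangle\le\mathcal R .$$

**Step 1: wealth is bounded.** Since $\pi\le\frac12\le\mu_t$, we have $|Z|\le1$, so all accounts stay positive. An event on $\mathbf z$ changes total wealth by $Z(S^+-sS^-)$. For rejected $\mathbf z$ this is zero. For accepted $\mathbf z$ it is nonpositive, because $Z\le0$ and $S^+>S^-$.

Total wealth starts at 1. Hence an account at scale $j$ grows overall by a factor of at most $2J|E_j|$.

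**Step 2: drift is bounded.** Fix $j$ and one of the two account types. Let $1+b_{t,e}$ be the multiplier of advisor $e$ in round $t$, and set

$$m_{t,e}=\mathbf E_t[b_{t,e}]-2\mathbf E_t[b_{t,e}^2].$$

For $|b|\le\frac12$ we have $(1+b)^{-1}\le1-b+2b^2$. Thus $\mathbf E_t[(1+b_{t,e})^{-1}]\le\exp(-m_{t,e})$, and

$$W_e=\prod_t\frac{\exp(m_{t,e})}{1+b_{t,e}}$$

has expectation at most 1.

Let $e_j$ be the first $\delta_j$-accurate advisor in $E_j$. It may depend on the entire run. By Step 1, on every run,

$$\sum_tm_{t,e_j}\le\ln\sum_{e\in E_j}W_e+\ln(2J|E_j|).$$

Jensen's inequality gives

$$\mathbf E\sum_tm_{t,e_j}\le L_j.\tag{3}$$

**Step 3: filtering errors create drift.** Let $I_{\mathbf z}$ indicate an event on $\mathbf z$. These events are disjoint, and

$$\mathbf E_t[ZI_{\mathbf z}]=\pi(F-\tau f),\qquad\mathbf E_t[Z^2I_{\mathbf z}]\le\pi(f+r)=\pi(2f-F).$$

For account $A_e$, each supported neighbor therefore contributes to $m_{t,e}/(\pi\beta_j)$ at least

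$$(1+2\beta_j)F-(\tau+4\beta_j)f\ \ge\ F_+-2F_--(a+2\theta+\omega_j)f.\tag{4}$$

Here we used $\tau\le a+\theta$ and $4\beta_j\le\theta+\omega_j$.

For account $B_e$, since $s^2\le s$, each opposed neighbor contributes at least

$$s\big[(\tau-4\beta_j)f-(1-2\beta_j)F\big]\ \ge\ (a/2-\omega_j)f-F_+.\tag{5}$$

Indeed, acceptance gives $s(\tau-4\beta_j)\ge\frac12$, and rejection gives $s(\tau-4\beta_j)\ge-\omega_j$.

**Step 4: sum over scales.** Let $\Lambda^+$ be the sum of $\delta_j$ over those $j$ for which $e_j$ supports $\mathbf z$. Define $\Lambda^-$ likewise for opposition. We claim that

$$\Delta_\pm/3-\delta_J\le\Lambda^\pm\le2\Delta_\pm.\tag{6}$$

Support by $e_j$ implies $\delta_j<\Delta$, which gives the upper bound. The lower bound is trivial if $\Delta\le3\delta_J$. Otherwise, let $i$ be the least index with $3\delta_i<\Delta$. As $\Delta\le1$, we have $i\ge2$ and $\Delta\le6\delta_i$. Every $e_j$ with $j\ge i$ supports $\mathbf z$, so $\Lambda^+\ge2\delta_i-\delta_J\ge\Delta/3-\delta_J$. The argument for $\Lambda^-$ is symmetric.

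Multiply (3) by $\delta_j/(\pi\beta_j)$ and sum over $j$. With (4), (5) and $\langle f\rangle\le T$, this gives

$$\langle\Lambda^+(F_+-2F_--af-2\theta f)\rangle\le\mathcal E-\delta_JT,$$

$$\langle\Lambda^-(af/2-F_+)\rangle\le\mathcal E-\delta_JT.$$

Now apply (6), the definition (2), and the identity $(F\Delta)_-=F_+\Delta_-+F_-\Delta_+$. Since $4\theta\le\alpha/6$,

$$2\langle af\Delta_+\rangle\ge\tfrac13\langle F_+\Delta_+\rangle-4\langle F_-\Delta_+\rangle-4\theta\mathcal R-\mathcal E\ge\tfrac\alpha6\mathcal R-4\mathcal V-\mathcal E,$$

$$\tfrac13\langle af\Delta_-\rangle\le4\langle F_+\Delta_-\rangle+2\mathcal E\le4\mathcal V+2\mathcal E.$$

Finally, $\mathbf E\sum_t(g_t)_\pm=\langle\mu_taf\Delta_\pm\rangle$ and $\frac12\le\mu_t\le1$. Both claims follow. ∎

### D. Proof of Theorem 4

The bound on $REG_T$ holds because a perturbation occurs with probability at most $p$ and costs at most 1.

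Suppose the base learner guarantees, for every feedback sequence,

$$\sum_t\big[(g_t)_+-3(g_t)_-\big]\le K.\tag{7}$$

Then Theorem 3 gives

$$\mathcal R\le\frac{24}\alpha\,(K+37\mathcal V+19\mathcal E).\tag{8}$$

The first term of $\psi$ is trivial. We give one tuning for each of the other two.

**The rate $1/\sqrt{pn}$.** The Preference Perceptron starts at $\mathbf w_1=\mathbf 0$, predicts a maximizer of $\mathbf w_t^\top\phi$, and adds $\phi(\mathbf x_t,\tilde{\mathbf y}_t)-\phi(\mathbf x_t,\hat{\mathbf y}_t)$. This update has norm at most 1 and nonpositive inner product with $\mathbf w_t$. Hence $\sum_tg_t=\mathbf w_*^\top\mathbf w_{T+1}\le\sqrt T$, and (7) holds with $K=\sqrt T$.

Let $\eta=\sqrt{3\ell/(\pi T)}$. If $\eta>1/16$, the claimed bound is trivial. Otherwise take

$$\theta=0,\qquad J=\lfloor\log_2(1/(8\eta))\rfloor,\qquad\beta_j=2^j\eta.$$

Then $1\le J\le\ell$, $\beta_j\le\frac18$, $\delta_J\le16\eta$ and $L_j\le3\cdot4^j\ell$. Each scale contributes at most $5\eta T$ to $\mathcal E$, so $\mathcal E\le21\ell\eta T$. Also $K\le\eta T$. Substitute into (8) and use $\eta/\alpha=\sqrt{3\ell/(pn)}$.

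**The rate $\sqrt N/(pn)$.** We use Theorem 2 of Sakaue (2026) with $\varepsilon=1$. It gives a deterministic online algorithm with iterates $\mathbf w_t$ in the unit ball and the following guarantee. For all inputs with $\|\mathbf c_t\|\le1$ and every $\|\mathbf u\|\le1$, the numbers $r_t=\mathbf c_t^\top(\mathbf w_t-\mathbf u)$ satisfy

$$\sum_t(2r_t-|r_t|)\le20\lceil\sqrt N\rceil.$$

Predict a maximizer of $\mathbf w_t^\top\phi$, and input $\mathbf c_t=\phi(\mathbf x_t,\hat{\mathbf y}_t)-\phi(\mathbf x_t,\tilde{\mathbf y}_t)$. For $\mathbf u=\mathbf w_*$ we have $r_t\ge g_t$. The function $2r-|r|=r_+-3r_-$ is increasing, so (7) holds with $K=20\lceil\sqrt N\rceil$.

Take $\theta=\alpha/24$, $\beta_j=\alpha/96$ and $J=\lceil\log_2T\rceil$. Then $4\beta_j=\theta$ and $\delta_JT\le1$. Lemma 2 gives $L_j\le5\ell\min\{4^j,N\}$. Splitting the sum at $2^j=\sqrt N$ shows that

$$\sum_j2^{-j}\min\{4^j,N\}\le4\sqrt N.$$

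Thus $\mathcal E\le C\ell\sqrt N/(\pi\alpha)$, and (8) completes the proof. ∎

Using the perceptron in the second tuning instead would add only $C/\sqrt n$ to the average regret. The minimax rate $p_*$ therefore does not depend on the cited theorem.

### E. Proof of Theorem 5

**Step 1: one context.** Let $d=\lfloor D/2\rfloor\ge D/3$ and $\kappa=24\alpha\le\frac13$. There are two *hubs* $h,h'$ and $2d$ *leaves* $b_i,b_i'$. Every leaf is adjacent to both hubs. For $v\in[-1,1]$, define

$$P^v(b_i\mid h)=P^v(b_i'\mid h')=\frac1{4d},\qquad P^v(h'\mid b_i)=P^v(h\mid b_i')=\frac12,$$

$$P^v(h\mid b_i)=\frac{1+\kappa v}{4d},\qquad P^v(h'\mid b_i')=\frac{1-\kappa v}{4d}.$$

With the remaining probability there is no edit. The kernel is affine in $v$, and the response to a hub does not depend on $v$.

Fix a unit vector $\mathbf e$. A context is a unit vector $\mathbf u\perp\mathbf e$, with features

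$$\phi(h)=\frac{2\mathbf e+\mathbf u}5,\qquad\phi(h')=-\frac{\mathbf u}5,\qquad\phi(b_i')=-\phi(b_i)=\frac{\mathbf e+\mathbf u}5.$$

Suppose $\epsilon=\mathbf w_*^\top\mathbf e/5>0$, and put $\sigma=\mathbf w_*^\top(\mathbf e+\mathbf u)/(5\epsilon)$. The utilities of $b_i,h',b_i',h$ are $\epsilon$ times

$$-\sigma,\qquad1-\sigma,\qquad\sigma,\qquad1+\sigma.$$

Let $\sigma\in[\frac34,\frac54]$ and $v\ge\frac12$. These utilities are then increasing, and all net flows point upward. The sum in (1), divided by the regret, is at least $\frac17$ at $b_i$ and equals $\frac12$ at $b_i'$. At $h'$ it is

$$\frac{\kappa v}4\cdot\frac{2\sigma-1}{2\sigma}\ge\frac\kappa{24}=\alpha.$$

So (1) holds, and every object other than $h$ has regret at least $\epsilon$. By symmetry, (1) also holds when $\sigma=v=-1$. In that case $h$ has regret $2\epsilon$.

**Step 2: world B.** Fix integers $k\ge1$ and $M\ge32$. Take $k$ mutually orthogonal subspaces of $\mathbf e^\perp$, each of dimension $\lceil256\ln M\rceil$. In each, choose a *group* of $M$ unit vectors whose pairwise inner products lie in $[-\frac18,\frac18]$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

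Independently and uniformly, choose one *special* context $\mathbf u_g^*$ in each group $g$. Set

$$\mathbf w_*=\frac{\mathbf e-2\sum_g\mathbf u_g^*}{\sqrt{1+4k}},\qquad\text{so that}\qquad\epsilon\ge\frac1{12\sqrt k}.$$

Special contexts have $\sigma=-1$, and the user plays $P^{-1}$ there. All other contexts have $\sigma\in[\frac34,\frac54]$, and the user plays $P^{+1}$. This user satisfies (1).

For each context, let $L$ be the likelihood ratio of $P^{-1}$ to $P^{+1}$ for the feedback seen there so far. The adversary visits the contexts in a fixed order. It repeats the current context until $L\notin(\frac12,2)$, and then *retires* it. Once all contexts are retired, it uses a dummy context with a single object.

One observation multiplies $L$ by a factor in $[\frac12,2]$, so all ratios stay in $[\frac14,4]$. Let $S$ be the sum of the ratios of the other contexts in the current group. The posterior probability that the current context is special is

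$$\varpi_t=\frac L{L+S}\in\Big[\frac1{8M},\frac8M\Big].$$

In particular $\varpi_t\le\frac14$. In a non-dummy round, every object therefore has conditional expected regret at least

$$\min\{2\epsilon\varpi_t,\ \epsilon(1-\varpi_t)\}\ge\frac\epsilon{4M}.\tag{9}$$

**Step 3: world A.** Set $\mathbf w_*=\mathbf e$, so that $\sigma=1$ in every context. Use the same rule for choosing contexts. The user plays $P^{v_t}$ with $v_t=1-2\varpi_t\ge\frac12$, where $\varpi_t$ is computed from the history by the formula above. This user satisfies (1), and every leaf has regret at least $\frac15$.

Because $P^{v_t}=\varpi_tP^{-1}+(1-\varpi_t)P^{+1}$, the interaction in world A has exactly the same law as in world B averaged over the special contexts. Let $Q$ be the expected number of leaves presented under this common law.

**Step 4: retiring contexts requires many leaves.** Work in the averaged world B. For each context, define a process $X$ that equals 1 until the context becomes current. It then equals the posterior probability that the context is special, divided by the value of that probability when the context became current. It is frozen at retirement. This is a bounded martingale.

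While the context is current, $S$ is constant and at least $31/4$, and

$$X=\frac{L(1+S)}{L+S},\qquad|X-1|=\frac{S|L-1|}{L+S}.$$

Hence $X\le2$ before retirement, and $|X-1|\ge\frac25$ at retirement.

Presenting a hub leaves $X$ unchanged. Presenting a leaf multiplies it by $P^{-1}(\bar{\mathbf y}_t\mid\mathbf y_t)/P^{v_t}(\bar{\mathbf y}_t\mid\mathbf y_t)$. These two distributions differ on only two outcomes, by at most $\kappa/(2d)$ on each. Both outcomes have probability at least $1/(6d)$. So the increment of $X$ has conditional variance at most

$$4\cdot2\cdot\frac{\kappa^2}{4d^2}\cdot6d=\frac{12\kappa^2}d.$$

Let $H$ be the event that all $kM$ contexts are retired by time $T$. Summing $\mathbf E[(X_T-1)^2]$ over contexts, and using the orthogonality of martingale increments, gives

$$\frac4{25}\,kM\Pr(H)\le\frac{12\kappa^2}d\,Q.$$

With $C_0=2^{18}$, it follows that

$$\Pr(H)\le\frac{C_0\,\alpha^2Q}{2DkM}.\tag{10}$$

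**Step 5: parameters.** Fix $q\in(0,1]$. Let $\nu=\max\{1,qn\}$ and $N_0=\lceil256\ln(C_0T)\rceil$, and choose

$$k=\min\Big\{\lceil\nu\rceil,\ \Big\lfloor\frac{N-1}{N_0}\Big\rfloor\Big\},\qquad M=C_0\lceil\nu/k\rceil.$$

The assumption $N\ge C\ell$ ensures $k\ge1$. Since $M\le C_0T$, the construction fits in $\mathbb R^N$. Moreover,

$$C_0qn\le kM\le3C_0\nu,\qquad k\ge\min\{\nu,\ N/(4N_0)\}.$$

If $Q\le qT$, then (10) gives $\Pr(H)\le\frac12$. Each round is then non-dummy with probability at least $\frac12$. By (9), both $\mathbf E[REG_T]$ and $\mathbf E[\widehat{REG}_T]$ in the averaged world B are at least

$$\frac\epsilon{8M}\ge\frac{c\sqrt k}\nu\ge\frac{c'\,\psi(q)}{\sqrt\ell}\tag{11}$$

for an absolute constant $c'>0$. For either regret, some fixed choice of special contexts attains this bound.

For (a), take $q=p_*$. Either (11) applies, with $\psi(p_*)=p_*$, or $Q>p_*T$. In the latter case $\mathbf E[REG_T]\ge p_*/5$ in world A.

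For (b), take $q=2p$. Either (11) applies, with $\psi(2p)\ge\psi(p)/2$, or $Q>2pT$. In the latter case, the prediction is itself a leaf in at least $pT$ rounds in expectation. In world A this gives $\mathbf E[\widehat{REG}_T]\ge p/5\ge\psi(p)/5$, because $p\ge p_*$. ∎

### F. Proof of Proposition 7

Let $a,a'$ be the attractions at positions $i,i+1$. In the position-based model, the swap has probability $(1-e_ia)e_{i+1}a'/D$. Its net flow is therefore $e_{i+1}(a'-a)/D$.

In the cascade model, the swap has probability $\chi(1-a)a'/D$, where $\chi$ is the probability of reaching position $i$. The swap does not change $\chi$, so its net flow is $\chi(a'-a)/D$.

Writing $u_i=u(\mathbf y^{(i)})$, the swap changes utility by $(\gamma_i-\gamma_{i+1})(u_{i+1}-u_i)$. Thus $F_t\Delta_t\ge0$ in both models.

Let $I=\sum_i(u_{i+1}-u_i)_+$. The sum in (1) is at least $\chi_0\kappa_0I\min_i(\gamma_i-\gamma_{i+1})/D$. The $i$-th largest document utility is at most $\max_{j\ge i}u_j\le u_i+I$. Hence $\rho_t(\mathbf y)\le I\sum_i\gamma_i$, which gives the stated $\alpha$. ∎

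### G. Proof of Proposition 8

In the notation of Section C, the expected update is $\sum_{\mathbf z}(f-\lambda r)\mathbf v$. Its coefficient is $(1-\lambda^2)f\ge F$ on improving edits, zero on worsening edits, and nonnegative on ties.

The expected update therefore has inner product at least $\alpha\rho_t(\hat{\mathbf y}_t)$ with $\mathbf w_*$. Its inner product with $\mathbf w_t$ is nonpositive, because $\hat{\mathbf y}_t$ is a maximizer.

Since $\lambda r\le f$, the expected squared norm of the update is at most

$$\sum_{\mathbf z}\Big(\frac f{\mu_t}+\frac{\lambda^2r}\pi\Big)\le2+\frac1\pi\le\frac2\pi.$$

It follows that

$$\alpha\mathcal R\le\mathbf E[\mathbf w_*^\top\mathbf w_{T+1}]\le\sqrt{\mathbf E\|\mathbf w_{T+1}\|^2}\le\sqrt{2T/\pi}.$$

Dividing by $\alpha T$ completes the proof. ∎
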